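# The SignSGD SDE through a Single Gronwall Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Compagnoni et al. (2024) showed that SignSGD is approximated to weak order one by an explicit stochastic differential equation (SDE). Their proof controls seven derivatives of a matrix square root, matches one-step moments, and then invokes Milstein's approximation theorem. We give a short direct proof of the same result. The optimizer and the SDE both solve one deterministic integral equation up to a residual, and a single application of Gronwall's inequality bounds the weak error by the size of that residual. The argument uses no Kolmogorov equation, no Itô formula, no derivative with respect to the initial point, and no derivative of the diffusion coefficient. It needs two derivatives of the test function instead of six, and two of the noise density instead of eight.

## 1 Introduction

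Sign-based updates are among the simplest forms of adaptivity in stochastic optimization. To minimize a loss $f:\mathbb R^d\to\mathbb R$, SignSGD (Bernstein et al., 2018) draws a stochastic gradient and keeps only its signs:
$$x_{k+1}=x_k-\eta\operatorname{sign}\big(\nabla f_{\gamma_k}(x_k)\big).\tag{1}$$

The main theorem of Compagnoni et al. (2024) is their Theorem 3.2, stated formally as Theorem C.16. It provides an SDE whose expectations agree with those of (1) up to $O(\eta)$ on bounded time intervals. Their analysis of how noise affects SignSGD starts from this SDE.

Most of their proof checks that the diffusion coefficient is smooth enough for the general theory of weak approximation. The passage from one step to $\lfloor T/\eta\rfloor$ steps is then quoted from Milstein (1986). We show that both parts can be dropped.

**Contributions.**

1. We prove one stability inequality for perturbed ODEs (Lemma B.4). It applies unchanged to the optimizer and to the SDE, and replaces both moment matching and Milstein's theorem.
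2. We deduce the full theorem, with state-dependent and heavy-tailed noise, unbounded test functions, and every $\eta\in(0,1)$. Existence and uniqueness for the SDE are included, and our assumptions are weaker than the original ones.

## 2 Related work

**SDE approximations of optimizers.** Li et al. (2017, 2019) brought Milstein's framework to stochastic optimization. Compagnoni et al. (2024) apply it to SignSGD, and the thesis of Monzio Compagnoni (2026, Appendix D.2) follows the same route. Xiao et al. (2024) treat a different, high-dimensional limit of SignSGD.

The shortest earlier proof of this type that we know is that of Feng et al. (2017) for SGD. It takes test functions with four bounded derivatives and propagates these bounds by differentiating the update for each fixed sample. That step is unavailable for (1), whose update is discontinuous.

**Comparison with the ODE.** It is known for SGD that the ODE already has weak order one, and that the diffusion coefficient does not affect this order (Feng et al., 2017; Li and Wang, 2022). Appendix E of Compagnoni et al. (2024) makes a related observation. Remark 2.2 of Feng et al. gives the reason informally: the deviation from the ODE has size $\sqrt\eta$ but mean $O(\eta)$. Our proof is built on their remark.

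The usual proofs of such ODE bounds, for example Gast (2017) and Perko (2025, Section 3.3), compose the test function with the flow. They then bound its derivatives in the initial point and accumulate local errors. We use only one trajectory of the ODE, so no regularity theory for flows or semigroups enters.

**Elementary mean-field arguments.** Writing a Markov process as an integral equation plus a martingale and applying Gronwall's inequality is classical (Kurtz, 1971). Armbruster (2016) uses Taylor's theorem to close the equations for the first two moments, and obtains mean-square convergence on a bounded state space. His is the closest technique to ours. Lemma B.4 combines these two ideas in a form that yields the weak rate for unbounded test functions.

## 3 Formal statements & insights

This section states the result and explains the argument. Appendix B contains the precise hypotheses and the complete proof.

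**Assumptions and notation.** We use the noise model of Compagnoni et al. (2024). The point $x_0$ is deterministic. Given the past, the stochastic gradient at step $k$ has the law of $\nabla f_\gamma(x):=\nabla f(x)+Z(x)$ at $x=x_k$. The gradient $\nabla f$ is Lipschitz, and $Z(x)$ has a smooth positive density. No moment of $Z(x)$ is required. Set
$$b(x):=-\mathbb E\operatorname{sign}(\nabla f_\gamma(x))=-\big(1-2\,\mathbb P(\nabla f_\gamma(x)<0)\big),\qquad \bar\Sigma(x):=\operatorname{Cov}\big(\operatorname{sign}(\nabla f_\gamma(x))\big),$$
where signs and probabilities are taken coordinate-wise. Then $|b|^2\le d$ and $\operatorname{Tr}\bar\Sigma\le d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $C$ may change from line to line, but never depend on $\eta$, $k$ or $t$.

**Definition 3.1 (Weak approximation).** A process $X$ is an order 1 weak approximation of $(x_k)$ on $[0,T]$ if each $g\in C^2(\mathbb R^d)$ of polynomial growth admits a constant $C$ with
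$$|\mathbb Eg(X_{k\eta})-\mathbb Eg(x_k)|\le C\eta\qquad\text{for all }\eta\in(0,1)\text{ and }k\le T/\eta.$$

### 3.1 SignSGD SDE

**Theorem 3.2 (Informal statement of Theorem B.5).** *The SDE*
$$dX_t=b(X_t)\,dt+\sqrt\eta\,\sqrt{\bar\Sigma(X_t)}\,dW_t,\qquad X_0=x_0,\tag{2}$$
*has a unique solution, which is an order 1 weak approximation of SignSGD.*

*Proof idea.* Suppose that $g$ grows at most like $|x|^p$, with $p\ge2$. Measure a random vector $U$ by
$$\Lambda(U):=|\mathbb EU|+\mathbb E|U|^2+\mathbb E|U|^p.\tag{3}$$
The first term retains cancellation, so a centered fluctuation of size $\sqrt\eta$ has $\Lambda=O(\eta)$. Let $y$ solve
$$y_t=x_0+\int_0^tb(y_s)\,ds.\tag{4}$$
SignSGD and the SDE both satisfy (4) up to a residual with $\Lambda=O(\eta)$. Taylor's formula gives $|\mathbb E\varphi(y_t+U)-\varphi(y_t)|\le C\Lambda(U)$ for smooth $\varphi$. With $\varphi=b$, this closes a Gronwall inequality for the $\Lambda$-size of the deviation from $y$. With $\varphi=g$, it turns that size into the weak error. ∎

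**Corollary 3.3.** *The approximation remains of order 1 if $\sqrt{\bar\Sigma(X_t)}$ is replaced by any progressively measurable matrix process bounded uniformly in $\eta$.*

> **Conclusion:** As for SGD, weak order one depends only on the drift and on the $\sqrt\eta$ scale of the noise. This is why no derivative of $\sqrt{\bar\Sigma}$ is needed.

## 4 Conclusion

The weak approximation theorem for SignSGD follows from Taylor's formula, a martingale moment bound, and one Gronwall inequality. The discontinuity of the sign causes no difficulty, because all derivatives fall on the noise density.

**Future work.** By Corollary 3.3, a guarantee that singles out $\bar\Sigma$ must use a finer criterion. An $O(\eta)$ bound that is uniform over 1-Lipschitz test functions is a natural candidate.

## A Stochastic calculus

We quote three textbook facts (Mao, 2007, Chapters 1–2; Burkholder, 1973).

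**Gronwall's inequality.** If $e:[0,T]\to[0,\infty)$ is bounded and measurable, and $e(t)\le a+c\int_0^te(s)\,ds$ with $a,c\ge0$, then $e(t)\le a\exp(ct)$.

**Burkholder–Davis–Gundy inequality.** Let $M$ be either a finite sum $\sum_j\Delta_j$ of bounded martingale differences in $\mathbb R^d$, or an integral $\int_0^t\sigma_s\,dW_s$ with bounded progressively measurable $\sigma$. Put $Q=\sum_j|\Delta_j|^2$ or $Q=\int_0^t\operatorname{Tr}(\sigma_s\sigma_s^\top)\,ds$, respectively. Then $\mathbb EM=0$, and $\mathbb E|M|^r\le c_{r,d}\,\mathbb E[Q^{r/2}]$ for $r\ge2$.

**Existence and uniqueness.** An SDE with bounded, locally Lipschitz coefficients has a unique global strong solution.

## B Theoretical framework – Weak approximation

### B.1 Assumptions

**Assumption B.1.**

1. The loss $f$ is $C^3$ and $\nabla f$ is Lipschitz.
2. The noise $Z(x)$ has a density $\pi(x,\cdot)$, with $\pi\in C^2(\mathbb R^d\times\mathbb R^d)$. Every partial derivative $\partial^\alpha$ in $(x,z)$ of order at most two satisfies $\sup_x\int|\partial^\alpha\pi(x,z)|\,dz<\infty$.
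3. The density is strictly positive.

Section C.1 of Compagnoni et al. (2024) assumes all three conditions, with eight derivatives of $f$ and of $\pi$. It also imposes a local domination condition on $\pi$, and growth conditions used to bound the derivatives of $\sqrt{\bar\Sigma}$. We need neither. Their test functions have derivatives of polynomial growth up to order six, so Theorem B.5 below contains their Theorem C.16.

Nondegenerate Gaussian and Student's $t$ noise with a constant scale matrix satisfy items 2 and 3. We use item 3 only to show that (2) is well posed.

### B.2 Technical results

Fix $T>0$ and $p\ge2$, and let $\Lambda$ be as in (3).

**Definition B.2.** A function $\varphi:\mathbb R^d\to\mathbb R^m$ is *regular* if $|\varphi(x)|\le C(1+|x|^p)$ and, for every compact $K$, there are a constant $c$ and matrices $(A_y)_{y\in K}$ such that
$$\|A_y\|\le c,\qquad|\varphi(y+h)-\varphi(y)-A_yh|\le c|h|^2\qquad(y\in K,\ |h|\le1).$$

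By Taylor's formula, every $C^2$ function with this growth is regular.

Let $\varphi$ be regular. For $|h|>1$, each of $\varphi(y+h)$, $\varphi(y)$ and $A_yh$ is $O(|h|^p)$, uniformly in $y\in K$. So the remainder above is at most $C(|h|^2+|h|^p)$ for all $h$. Substituting a random vector $U\in L^p$ for $h$ and taking expectations gives
$$|\mathbb E\varphi(y+U)-\varphi(y)|\le C\,\Lambda(U)\qquad(y\in K).\tag{5}$$

**Lemma B.3.** *Under items 1 and 2 of Assumption B.1, the function $x\mapsto\mathbb EH(\nabla f_\gamma(x))$ is bounded, Lipschitz and regular for every bounded measurable $H$. In particular, so is $b$.*

*Proof.* The function equals $\int H(u)q(x,u)\,du$, where $q(x,u):=\pi(x,u-\nabla f(x))$. It is bounded by $\sup|H|$.

By the chain rule, the first and second $x$-derivatives of $q$ are linear combinations of derivatives of $\pi$ of order at most two, evaluated at $(x,u-\nabla f(x))$. For first derivatives, the coefficients are constants or entries of $-\nabla^2f(x)$, hence bounded. For second derivatives, they are polynomials in $\nabla^2f(x)$ and $\nabla^3f(x)$, hence locally bounded. The substitution $z=u-\nabla f(x)$ then shows that
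$$I_1(x):=\int|\nabla_xq(x,u)|\,du\ \text{ is bounded},\qquad I_2(x):=\int\|\nabla_x^2q(x,u)\|\,du\ \text{ is locally bounded}.$$
Taylor's formula with integral remainder and Tonelli's theorem give
$$\int|q(y+h,u)-q(y,u)|\,du\le|h|\int_0^1I_1(y+sh)\,ds,$$
$$\int|q(y+h,u)-q(y,u)-\nabla_xq(y,u)^\top h|\,du\le|h|^2\int_0^1I_2(y+sh)\,ds.$$
Since $H$ is bounded, the first line proves the Lipschitz property. The second proves regularity with $A_y=\int H(u)\nabla_xq(y,u)^\top du$, whose norm is at most $I_1(y)\sup|H|$. ∎

Thus (4) has a unique solution $y$, and its range on $[0,T]$ is compact. The next lemma is the core of the proof.

**Lemma B.4 (Stability).** *Let $b$ be bounded, Lipschitz and regular, and let $g$ be regular. There is a constant $C$ such that every right-continuous process $Y$ satisfies*
$$\sup_{t\le T}|\mathbb Eg(Y_t)-g(y_t)|\le C\sup_{t\le T}\Lambda(R_t),\qquad\text{where }R_t:=Y_t-x_0-\int_0^tb(Y_s)\,ds,$$
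*provided the right-hand side is finite.*

*Proof.* The deviation $D_t:=Y_t-y_t$ satisfies
$$D_t=R_t+\int_0^t\big(b(y_s+D_s)-b(y_s)\big)\,ds.\tag{6}$$
Since $b$ is bounded, $\Lambda(D_t)$ is bounded on $[0,T]$. Taking expectations in (6) and using (5) with $\varphi=b$ yields
$$|\mathbb ED_t|\le|\mathbb ER_t|+C\int_0^t\Lambda(D_s)\,ds.$$
For $r\in\{2,p\}$, equation (6), the Lipschitz bound on $b$ and Hölder's inequality yield
$$\mathbb E|D_t|^r\le C\,\mathbb E|R_t|^r+C\int_0^t\mathbb E|D_s|^r\,ds.$$
Adding the three inequalities gives
$$\Lambda(D_t)\le C\Lambda(R_t)+C\int_0^t\Lambda(D_s)\,ds.$$
By Gronwall's inequality, $\Lambda(D_t)\le C\sup_{s\le T}\Lambda(R_s)$. Now apply (5) with $\varphi=g$ and $U=D_t$. ∎

### B.3 Limitations

Two examples mark the scope of the result. In both, $d=1$, $f\equiv0$ and $Z\sim\mathcal N(0,1)$. Neither is used in the proof.

**Test functions need some smoothness.** Definition 3.1 of Compagnoni et al. (2024) mentions only polynomial growth, while their formal theorem also requires derivatives. Some such requirement is necessary. Here $x_0=0$ gives $x_1=\pm\eta$ and $X_\eta\sim\mathcal N(0,\eta^2)$. For $g(x)=|x|^{1/2}$, the error at $k=1$ is $(1-\mathbb E|Z|^{1/2})\sqrt\eta$, which is not $O(\eta)$.

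**Other optimizers.** We do not reprove the separate statements of that paper on RMSprop(W) and Adam(W). The latter allow $\rho_1=\eta^{-\zeta}$ for any $\zeta\in(0,1)$, and this range needs a restriction. Put $a=\eta\rho_1$. The momentum $m_{k+1}=(1-a)m_k+aZ_k$ and its model $dM_t=-\rho_1M_t\,dt+\sqrt\eta\,\rho_1\,dW_t$, both started at $0$, satisfy
$$\mathbb Em_k^2=\frac a{2-a}\big(1-(1-a)^{2k}\big),\qquad\mathbb EM_{k\eta}^2=\frac a2\big(1-e^{-2ak}\big).$$
At $k=\lfloor T/\eta\rfloor$, the difference is asymptotic to $\eta^{2-2\zeta}/4$ as $\eta\to0$. This is not $O(\eta)$ when $\zeta>1/2$.

### B.4 Formal derivation – SignSGD

**Theorem B.5.** *Let Assumption B.1 hold, and fix $x_0\in\mathbb R^d$ and $T>0$. Then (2) has a unique strong solution. For every $g\in C^2(\mathbb R^d)$ of polynomial growth, there is a constant $C$ such that*
$$|\mathbb Eg(X_{k\eta})-\mathbb Eg(x_k)|\le C\eta\qquad\text{for all }\eta\in(0,1)\text{ and }k=0,\dots,\lfloor T/\eta\rfloor.$$

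**Lemma B.6.** *For $\eta\in(0,1)$, the residual in Lemma B.4 satisfies $\sup_{t\le T}\Lambda(R_t)\le C\eta$ in each of the following cases:*

1. *$Y_t=x_{\lfloor t/\eta\rfloor}$;*
2. *$dY_t=b(Y_t)\,dt+\sqrt\eta\,\sigma_t\,dW_t$ and $Y_0=x_0$, where $\sigma$ is progressively measurable and bounded uniformly in $\eta$.*

*Proof of Lemma B.6.* In case 1, the vectors $\xi_j:=\operatorname{sign}(\nabla f_{\gamma_j}(x_j))+b(x_j)$ are martingale differences with $|\xi_j|^2\le4d$, and $x_{j+1}-x_j=\eta b(x_j)-\eta\xi_j$. With $k=\lfloor t/\eta\rfloor$, the residuals in the two cases are therefore
$$R_t=-\eta\sum_{j<k}\xi_j-(t-k\eta)\,b(x_k)\qquad\text{and}\qquad R_t=\sqrt\eta\int_0^t\sigma_s\,dW_s.$$
Each is a martingale term with $Q\le C\eta$, plus a term of norm at most $\sqrt d\,\eta$. Hence $|\mathbb ER_t|\le\sqrt d\,\eta$. For $r\in\{2,p\}$, the Burkholder–Davis–Gundy inequality gives $\mathbb E|R_t|^r\le C\eta^{r/2}\le C\eta$. ∎

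*Proof of Theorem B.5 and Corollary 3.3.*

**The estimate.** Choose $p\ge2$ with $|g(x)|\le C(1+|x|^p)$, so that $g$ is regular. Lemmas B.3, B.4 and B.6 give
$$|\mathbb Eg(x_k)-g(y_{k\eta})|\le C\eta,\qquad|\mathbb Eg(X_{k\eta})-g(y_{k\eta})|\le C\eta.$$
The triangle inequality proves the claimed bound. The only property of the diffusion coefficient used here is boundedness, so Corollary 3.3 follows too.

**Well-posedness.** Lemma B.3 with $H(u)=\operatorname{sign}(u_i)\operatorname{sign}(u_j)$ shows that $\bar\Sigma+bb^\top$ is Lipschitz. Since $b$ is bounded and Lipschitz, $\bar\Sigma$ is Lipschitz as well.

Because $\pi>0$, every sign pattern has positive probability. For $v\neq0$, the variable $v^\top\operatorname{sign}(\nabla f_\gamma(x))$ thus takes each of the values $\pm\sum_i|v_i|$ with positive probability. Its variance is positive, so $\bar\Sigma(x)$ is positive definite.

The square root is locally Lipschitz on positive definite matrices. Indeed, if $(\sqrt A-\sqrt B)w=\lambda w$ with $|w|=1$, then
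$$w^\top(A-B)w=\lambda\,w^\top(\sqrt A+\sqrt B)w,$$
which gives $\|\sqrt A-\sqrt B\|\le\|A-B\|/\sqrt{\lambda_{\min}(A)}$. Both coefficients of (2) are therefore bounded and locally Lipschitz, and (2) has a unique strong solution. ∎
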